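# Complexity Thresholds for the Direction of Time in Conditional Chaotic Probability Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional chaotic probability model, or generalized Markov chain, can be estimated from $n$ outcomes even when its selection function has Kolmogorov complexity a small multiple of $n$. This presupposes that the data are read in the order in which they were produced. We ask how much complexity can be tolerated when one must decide between one model running forward and another running backward. For finite sets of strictly positive, computable measures, the answer depends on a linear function, the *entropy gap*, on a polytope of frequencies. Suppose the polytope is nonempty. If the gap has no zero, the threshold is linear in $n$, with an explicit constant. If the gap changes sign, a bounded number of bits (given $n$) brings the two hypotheses within any prescribed distance. If it has a zero without changing sign, the threshold has order $\sqrt n$ when an explicit variance condition holds, and is $O(n^{1/3}\log n)$ when it fails. The linear, square-root and bounded thresholds all occur with two letters and memory at most one.

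**Keywords:** Imprecise Probabilities, Chaotic Probabilities, Generalized Markov Chains, Time Reversal, Complexity, Informational Variance

## 1 Introduction

### 1.1 Why Does the Direction of Time Matter?

Rêgo 2007 [13] describes a source by a set of probability measures for each string of $K$ previous outcomes. A selection function, which may consult the entire past, picks the next measure from the appropriate set. His Theorems 4.1 and 5.1 recover the frequently used measures under a complexity budget that is linear in the length of the data. He interprets the model as a generalized Markov chain whose transition sets belong objectively to the source.

An ordinary stationary Markov chain is also a Markov chain when read backward, and either description determines the other. One might therefore hope to extend the estimation theorems to sources whose direction is not given in advance. The simplest form of that problem has two candidates: a known model $\mathcal M^+$ running forward and a known model $\mathcal M^-$ running backward. Only the selection function and the initial distribution are unknown.

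For finite sets of strictly positive, computable measures, we determine exactly when a linear budget survives in this problem, and exactly when the right budget is $\sqrt n$. The loss can be total. A coin whose bias is selected forward from $\{0.2,0.6\}$ can be confused with one whose bias is selected backward from $\{0.4,0.8\}$, to any fixed accuracy, using a number of selection functions that does not grow with $n$.

### 1.2 Previous Work and Overview

Chaotic probabilities and their estimation are due to Fierens, Fine and Rêgo [4] [14] [13] [5], who work with causal selection rules. Škulj 2025 [16] reverses imprecise Markov chains under strong independence, and leaves the history-dependent case for future work. Peters et al. 2009 [12] detect the direction of linear non-Gaussian time series.

It is classical that entropy does not depend on the reading order. Cohen, Merhav and Weissman 2007 [1] use this to bound the effect of the order on prediction loss. Ellison, Mahoney and Crutchfield 2009 [3] show that the memory needed for prediction does depend on it.

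The closest relative of our square-root bound is a theorem of Harvey and Peres 2011 [9], which continues work of Parry 1979 [11]. A finitary code between Bernoulli shifts of equal entropy and unequal informational variance must have a coding length with infinite moment of order $1/2$. We take from them the idea that this variance is an obstruction at scale $\sqrt n$. In our problem the measures are selected adaptively from opposite ends, so a source can manipulate both entropy and variance.

Approximating a distribution by a mixture of few components is the subject of resolvability, introduced by Han and Verdú 1993 [8]. Our constructions recycle randomness as in bits-back coding [6] and asymmetric numeral systems [2], using interval maps akin to posterior matching [15]. We know of no earlier complexity thresholds for the problem studied here.

Section 2 states the result. Section 3 constructs sources that cannot be told apart, and Section 4 proves that tests exist. Section 5 gives examples, and Section 6 concludes.

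## 2 Forward and Backward Sources

### 2.1 Instrumental Interpretation

Let $\mathcal X$ have $\xi\ge2$ letters and fix $K\ge0$. Elements of $\mathcal X^K$ are *contexts*, and elements of $\mathcal X^{K+1}$ are *edges*. An edge $e$ leads from its first $K$ letters, $e^-$, to its last $K$ letters, $e^+$. A string of $n+K$ letters is thus a sequence of edges $e_1,\dots,e_n$ through contexts $y_0,\dots,y_n$.

Throughout, $\mathcal M^+(y)$ and $\mathcal M^-(y)$ are **finite nonempty sets of strictly positive, computable measures** on $\mathcal X$. Logarithms have base 2, $H$ is entropy, and constants may depend on the two models.

A *forward label* is a pair $u=(y,\nu)$ with $\nu\in\mathcal M^+(y)$. We regard it as the law on edges $u(yx)=\nu(x)$. A *backward label* is a pair $w=(y,\nu)$ with $\nu\in\mathcal M^-(y)$, regarded as the law $w(xy)=\nu(x)$. For a label $v$ of either kind, let $y_v$ be its context and put $\iota_v(e)=-\log v(e)$.

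**Definition 2.1:** A *forward source* draws $y_0$ from an arbitrary law. For $t=1,\dots,n$, its selection function chooses a label $u_t$ with context $y_{t-1}$ from the letters already drawn, and $e_t$ is drawn from $u_t$. A *backward source* draws $y_n$, and for $t=n,\dots,1$ it likewise chooses $w_t$ with context $y_t$ and draws $e_t$ from $w_t$. A source is *pure* if its starting context is fixed. Its *complexity* is the prefix Kolmogorov complexity, given $n$, of the table of its selection function.

Dropping the condition on $n$, as in [13], changes complexities by $O(\log n)$.

Let $R_n(k)$ be the smallest sum of the two worst-case error probabilities of a randomized test between forward and backward sources of complexity at most $k$. Put $R_n(k)=0$ if either class is empty. Tests need not be computable. Guessing achieves the value 1.

The *overlap* of two laws is $\sum_x\min\{P^+(x),P^-(x)\}$. Let $\mathrm{ov}_n(N)$ be the largest overlap between a mixture of at most $N$ pure forward sources and a mixture of at most $N$ pure backward sources.

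**Lemma 2.2:** *There is a constant $c$ such that, for all integers $k\ge1$,*
$$R_n(k)\le \mathrm{ov}_n(\xi^K2^{k+1}),\qquad R_n(k+2\log k+c)\ge \mathrm{ov}_n(2^k)-2^{-k}.$$

**Proof:** By the minimax theorem, $R_n(k)$ is the largest overlap between mixtures from the two classes. Each class consists of mixtures of at most $\xi^K2^{k+1}$ fixed pure sources, which gives the first bound.

Given $n$ and $k$, exhaustive search finds two lists of $2^k$ pure sources whose best overlap is within $2^{-k}$ of the optimum. A member is specified by $k$, its direction and its position in the list. ∎

### 2.2 Entropy Gap and Variance Gap

Let $\gamma$ be a vector indexed by all labels. For $j=0,1,2$, define vectors $C_j\gamma$, indexed by edges and contexts, by
$$(C_j\gamma)_e=\frac1{j!}\Big(\sum_u\gamma_u u(e)\iota_u(e)^j-\sum_w\gamma_w w(e)\iota_w(e)^j\Big),$$
$$(C_0\gamma)_y=\sum_{w:\,y_w=y}\gamma_w-\sum_{u:\,y_u=y}\gamma_u,\qquad (C_1\gamma)_y=(C_2\gamma)_y=0.$$
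Terms of probability zero are omitted. Put
$$\Gamma=\Big\{\gamma\ge0:\ C_0\gamma=0,\ \sum_u\gamma_u=1\Big\}.$$
A point of $\Gamma$ gives label frequencies under which both models produce the same stationary edge law
$$q(e)=\sum_u\gamma_uu(e)=\sum_w\gamma_ww(e).$$
We write $q(y)$ for its context marginal. By strict positivity, all $q(e)$ and $q(y)$ are bounded away from zero, uniformly on $\Gamma$.

The *entropy gap* is
$$g(\gamma)=\sum_u\gamma_uH(u)-\sum_w\gamma_wH(w)=\mathbf 1^{\top}C_1\gamma.$$
Let $\Gamma_0=\{\gamma\in\Gamma:g(\gamma)=0\}$.

**Definition 2.3:** The pair of models is *critical* if $\Gamma_0\neq\emptyset$ and $g$ does not take both strict signs on $\Gamma$. In that case a label is *active* if it has positive weight at some point of $\Gamma_0$. A *centering* is a pair $\eta=(c,\psi)$ of real functions on edges and contexts such that
$$H(v)=\sum_ev(e)c(e)-\psi(y_v)\quad\text{for every active }v.$$
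The models have a *variance gap* if, for some centering, the function
$$V_\eta(\gamma)=\sum_u\gamma_u\mathrm{Var}_u(\iota_u-c)-\sum_w\gamma_w\mathrm{Var}_w(\iota_w-c)$$
has no zero on $\Gamma_0$.

If all the measures have the same entropy, for example, a constant $c$ gives a centering. Then $V_\eta$ is the difference of the average informational variances.

### 2.3 The Thresholds

**Theorem 2.4: (Direction of Time)** *Under the standing assumptions, the following hold as $n\to\infty$.*

*(a) If $\Gamma=\emptyset$, then $R_n(k_n)\to0$ for every sequence $k_n$.*

*(b) If $\Gamma\ne\emptyset$, let $g^*=\min_\Gamma|g|$. Then $R_n(k_n)\to0$ when $(k_n-g^*n)/\sqrt n\to-\infty$, and $R_n(k_n)\to1$ when $(k_n-g^*n)/\sqrt n\to+\infty$.*

*(c) If $g$ takes both strict signs on $\Gamma$, then $R_n(k_n)\to1$ whenever $k_n\to\infty$.*

*(d) If the pair is critical and has a variance gap, then $R_n(k_n)\to0$ whenever $k_n=o(\sqrt n)$.*

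*(e) If the pair is critical and has no variance gap, then $R_n(Cn^{1/3}\log n)\to1$ for some constant $C$.*

**Remark 2.5:** A linear budget can therefore be tolerated if and only if $\Gamma_0=\emptyset$. By (b)–(e), the threshold has order $\sqrt n$ if and only if the pair is critical with a variance gap. No pair has a threshold of order strictly between $\sqrt n$ and $n$, or strictly between $n^{1/3}\log n$ and $\sqrt n$.

Reversing all strings exchanges the two models and changes the signs of $g$ and $V_\eta$. In the critical case we may thus assume $g\ge0$ on $\Gamma$. For any $\eta=(c,\psi)$, define the row vector
$$s^\eta=\mathbf 1^\top C_1-\eta^\top C_0.$$
Then $\eta$ is a centering exactly when $s^\eta$ vanishes on the active labels.

**Lemma 2.6:** *Suppose the pair is critical and $g\ge0$ on $\Gamma$.*

*(i) There is a centering $\eta^0$ such that $s^{\eta^0}$ is positive on every inactive label.*

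*(ii) If there is no variance gap, there are $\gamma\in\Gamma_0$ and a real vector $\dot\gamma$, supported on the active labels, with*
$$C_0\dot\gamma=C_1\gamma,\qquad \mathbf 1^\top C_1\dot\gamma=\mathbf 1^\top C_2\gamma.\tag{1}$$

**Proof:** The minimum of $g$ on $\{\gamma\ge0:C_0\gamma=0\}$ is zero, and it is attained exactly on the cone over $\Gamma_0$. The strict complementarity theorem [7] gives a dual solution whose slack is positive precisely on the coordinates that vanish in every primal optimum. This is (i).

For (ii), expand the variances in $V_\eta(\gamma)$, where $\eta$ is a centering and $\gamma\in\Gamma_0$. The terms in $c^2$ and $\psi^2$ cancel because $C_0\gamma=0$. Hence
$$V_\eta(\gamma)=2(\mathbf 1^\top C_2\gamma-\eta^\top C_1\gamma).\tag{2}$$
Suppose (1) has no solution. Then the compact convex set $\{(C_1\gamma,\mathbf 1^\top C_2\gamma):\gamma\in\Gamma_0\}$ misses the subspace of vectors $(C_0\dot\gamma,\mathbf 1^\top C_1\dot\gamma)$ with $\dot\gamma$ supported on active labels. Some functional $(p,t)\mapsto\theta t-\eta^\top p$ vanishes on the subspace and is positive on the compact set.

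By adding a small multiple of $(\eta^0,1)$ to $(\eta,\theta)$, we may assume $\theta\ne0$. Then $\eta/\theta$ is a centering, and (2) shows that it gives a variance gap. ∎

## 3 From Two Models to the Same Data

### 3.1 Reversible Simulation

We first let labels be chosen at random, with the help of an auxiliary register. We then remove this randomness in both directions at once.

**Definition 3.1:** A *step* is a finitely supported law $J$ of quintuples $\omega=(z,u,e,w,z')$. The *states* $z$ and $z'$ consist of the contexts $e^-$ and $e^+$, respectively, each with a register value. We require that $e$ have law $u$ given $(z,u)$, and law $w$ given $(w,z')$. A *plan* is a sequence of steps $J_1,\dots,J_n$.

Replacing either register by a function of it preserves these requirements. Write $J^{\rm in}$ and $J^{\rm out}$ for the laws of $z$ and $z'$, and $|J|$ for the size of the support. Put
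$$m_0=J_1^{\rm in},\qquad m_n=J_n^{\rm out},\qquad m_t=\max\{J_t^{\rm out},J_{t+1}^{\rm in}\}\quad(0<t<n).$$

Start from $z_0\sim m_0$. From state $z$ at time $t-1$, choose a quintuple $\omega$ beginning with $z$ with probability $J_t(\omega)/m_{t-1}(z)$, and stop with the remaining probability. Let $Q$ be the resulting subprobability measure on complete paths.

By induction, the mass that reaches $z$ at time $t$ is at most $m_t(z)$. This has two consequences.

* The total mass lost is at most $\sum_t\|J_t^{\rm out}-J_{t+1}^{\rm in}\|_{TV}$.
* On a stretch of steps whose adjacent state laws agree, the marginal of $Q$ is at most the Markov law of that stretch. In particular, $Q(\omega_t=\omega)\le J_t(\omega)$.

The cost of removing the randomness is governed by the walk
$$D_t=\sum_{i\le t}\Delta_i,\qquad \Delta_i=\log\frac{w_i(e_i)}{u_i(e_i)}.\tag{3}$$

**Lemma 3.2:** *Given a plan and real numbers $d_1,\dots,d_n$, let $\mathcal G$ be the set of paths with $D_{t-1}\ge d_t$ and $D_t-D_n\ge d_t$ for all $t$. For every integer $N\ge1$,*
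$$\mathrm{ov}_n(N+|J_1|+|J_n|)\ \ge\ Q(\mathcal G)-\frac2N\sum_{t=1}^n|J_t|\,2^{-d_t}.$$

**Proof:** For each time $t$ and state $z$, take a circle $I_t(z)$ of circumference $m_t(z)$. All arcs are half-open.

In $I_{t-1}(z)$, choose disjoint arcs of lengths $J_t(z,u)$, one for each $u$. For each $e$ with $u(e)>0$ separately, partition the arc of $u$ into *entry cells* of lengths $J_t(\omega)/u(e)$, one for each $\omega$ beginning with $(z,u,e)$. These lengths add up correctly by Definition 3.1. In the same way, choose arcs for the labels $w$ in $I_t(z')$ and partition them into *exit cells* of lengths $J_t(\omega)/w(e)$.

Rotate the entry pattern on each circle by an independent uniform angle. Map the entry cell of each $\omega$ onto its exit cell by the increasing affine map. Its slope is $u(e)/w(e)$.

Fix the angles. A point $p_0\in I_0(z)$ defines a pure forward source: select the label whose arc contains the current point, observe the edge, and apply the map for that edge. If the point ever lies in no arc, call the run incomplete and use arbitrary labels thereafter. A point $p_n$ similarly defines a pure backward source through the inverse maps.

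For fixed data, complete runs give a piecewise affine bijection $p_0\mapsto p_n$ with
$$dp_0\prod_tu_t(e_t)=dp_n\prod_tw_t(e_t).\tag{4}$$
Thus both directions assign the same measure to complete runs.

Now average this measure over the angles. The point $p_{t-1}$ does not depend on the angles of step $t$, so its position relative to that entry pattern is uniform and independent of the preceding history. The path therefore has measure $Q$. Given the path, $p_{t-1}$ is uniform in its entry cell, and hence $p_t$ is uniform in its exit cell.

Cut each $I_0(z)$ into $\lceil Nm_0(z)\rceil$ equal arcs, and round $p_0$ to the beginning of its arc. This gives a mixture $P^+$ of at most $N+|J_1|$ pure sources. On the same data, the rounded point trails $p_{t-1}$ by at most $2^{-D_{t-1}}/N$, as long as both have visited the same cells. They can separate only if $p_{t-1}$ is within that distance of the beginning of its cell.

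A cell has length at least $J_t(\omega_t)$. The averaged measure of runs in $\mathcal G$ on which the points separate is therefore at most
$$\sum_t\sum_{\omega}Q(\omega_t=\omega)\frac{2^{-d_t}}{NJ_t(\omega)}\le\frac1N\sum_t|J_t|2^{-d_t}.$$
Rounding $p_n$ gives a backward mixture $P^-$. The lag at time $t$ is now at most $2^{D_n-D_t}/N$, so the same bound applies.

Restrict (4) to the runs in $\mathcal G$ on which neither separation occurs. Its marginal on the data lies below both $P^+$ and $P^-$. For some choice of angles, its mass is at least the stated bound. ∎

### 3.2 A Plan without a Register

For $\gamma\in\Gamma$, define a step with constant register by
$$J_\gamma(u,e,w)=\frac{\gamma_uu(e)\,\gamma_ww(e)}{q(e)}.$$
Repeating it gives a stationary Markov chain in which $\Delta_t$ has mean $g(\gamma)$.

**Lemma 3.3:** *If $f(u,e,w)$ has mean zero under $J_\gamma$, there is a function $\chi$ on contexts such that $f+\chi(e^+)-\chi(e^-)$ has mean zero given $e^-$. It depends linearly on $f$, and $\|\chi\|_\infty\le C\|f\|_\infty$. Moreover,*
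$$E\max_{t\le\ell}|D_t-tg(\gamma)|^2\le C\ell.$$
*The constant is uniform on $\Gamma$.*

**Proof:** The $K$-step transition probabilities between contexts are uniformly positive. The series $\chi(y)=\sum_{t\ge1}E[f(u_t,e_t,w_t)\mid y_0=y]$ therefore converges geometrically, and it has the required properties. Taking $f=\Delta-g(\gamma)$ writes $D_t-tg(\gamma)$ as a martingale with bounded increments plus a bounded term. Doob's inequality finishes the proof. ∎

**Proof of Theorem 2.4(b), second assertion:** Repeat $J_\gamma$, where $|g(\gamma)|=g^*$. With $d_t=-g^*n-2b\sqrt n$, Lemma 3.3 gives $Q(\mathcal G)\ge1-C/b^2$. Apply Lemma 3.2 with $N=\lceil n^22^{g^*n+2b\sqrt n}\rceil$. Let $b\to\infty$ sufficiently slowly and use Lemma 2.2. ∎

### 3.3 Boundedly Many Selection Functions

When $g$ changes sign, we can make $D_t$ rise and then fall. The difficulty is to bring it back within a bounded distance of zero. Ordinary feedback would let the state reveal earlier outcomes, which the backward source has not yet drawn. We avoid this by keeping the fluctuations of $D_t$ in a uniformly distributed cyclic register.

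**Proof of Theorem 2.4(c):** A segment in $\Gamma$ provides points $\gamma_\lambda$, affine in $\lambda$, with $g(\gamma_\lambda)=\lambda$ for all small $|\lambda|$.

Fix a large $j_0$. For large $n$, divide time into *ascending* blocks of levels $j=j_0,\dots,j_1$, followed by *descending* blocks of levels $j_1,\dots,j_0$. Give level $j$ length $3^j$, take $j_1$ maximal, and add the remainder to one top block. A block of level $j$ then has length $\ell\in[3^j,7\cdot3^j]$.

Within this block the register is a uniform pair
$$(\sigma,r)\in\{0,1\}\times\big(4^{-j}\mathbb Z\cap[0,2^j)\big).$$
Put $\lambda=\pm(1+\sigma)2^j/\ell$, with the plus sign in ascending blocks. Given the register, draw $(u,e,w)$ from $J_{\gamma_\lambda}$. Keep $\sigma$. Round $\Delta-\lambda$ down to a multiple of $4^{-j}$ and add it to $r$ modulo $2^j$. The new $r$ is uniform and independent of $(\sigma,u,e,w)$. This defines a step whose two state laws agree.

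To join the blocks, define two readings of the register:

* the *low reading* is $2^j+r$, rounded down to a multiple of $4^{-(j-1)}$;
* the *high reading* is $2^j+r+(1+\sigma)2^j$.

An ascending block is entered with its low reading and left with its high reading. A descending block does the opposite. In the first step of a block, replace the incoming register by the entry reading. In the last step, replace the outgoing register by the exit reading. The discarded values remain determined by the rest of the quintuple.

At every junction, the readings on the two sides are uniform on the same grid. Given the reading, the context law is within $O((2/3)^j)$ of that of $\gamma_0$. The total mass lost by $Q$ is thus $O((2/3)^{j_0})$.

Let $Z_i$ be the partial sums of $\Delta-\lambda$ in a block, and let $r_0$ be its initial value of $r$. Call the block *good* if
$$1+\max_i|Z_i|<\min\{r_0,\,2^j-r_0\}.$$
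Under the Markov law of the block, $r_0$ is independent of these sums. By Lemma 3.3, the block is bad with probability $O((\sqrt3/2)^j)$. The paths on which all blocks are good therefore have $Q$-measure $1-O((\sqrt3/2)^{j_0})$.

Rounding errors in a block total $O((3/4)^j)$. Take $j_0$ so large that their sum over all blocks is below 1. In a good block the register then never wraps around, and the reading changes by the increment of $D$, up to rounding.

Suppose all blocks are good, and let $h<2^{j_0+1}$ be the first reading. At every block boundary, $h+D_t$ is within 1 of the current reading. Since $|Z_i|<2^{j-1}$ in a good block,
$$h+D_t\ge2^{j-1}-1\ \text{ throughout level }j,\qquad h+D_n\le2^{j_0+1}+1.$$
These paths belong to $\mathcal G$ if we set $d_t=2^{j-1}-2^{j_0+2}$ at level $j$. There $|J_t|=O(8^j)$, so
$$\sum_t|J_t|2^{-d_t}\le C\,2^{2^{j_0+2}}\sum_{j\ge j_0}24^j\,2^{-2^{j-1}}<\infty.$$
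This bound does not depend on $n$, and $|J_1|+|J_n|=O(8^{j_0})$.

Given $\epsilon>0$, choose first $j_0$ and then $N$ in Lemma 3.2. We obtain a fixed $N'$ with $\mathrm{ov}_n(N')\ge1-\epsilon$ for all large $n$. Lemma 2.2 completes the proof. ∎

### 3.4 Critical Models without a Variance Gap

Here $D_t$ cannot be given drifts of both signs. Equation (1) nevertheless lets us build a stationary register that follows it closely.

**Proof of Theorem 2.4(e):** Take $\gamma,\dot\gamma$ from Lemma 2.6, and let $q$ be the edge and context law of $\gamma$. Choose a multiple $\hat\gamma$ of a point of $\Gamma_0$ such that $\hat\gamma\ge|\dot\gamma|$ coordinatewise.

Let $L=n^{1/3}$, let $\phi$ be the standard logistic density, and put $\phi_L(r)=\phi(r/L)/L$. Then $|\phi_L'|\le\phi_L/L$ and $\phi_L^{(j)}=O(L^{-j}\phi_L)$. Define a nonnegative vector of functions, indexed by labels, by
$$\rho(r)=(\gamma+\hat\gamma/L)\phi_L(r)+\dot\gamma\,\phi_L'(r).$$
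For edges and contexts, put
$$f_e(r)=\sum_uu(e)\rho_u(r-\iota_u(e)),\qquad \tilde f_e(r)=\sum_ww(e)\rho_w(r-\iota_w(e)),$$
$$f_y(r)=\sum_{w:\,y_w=y}\rho_w(r),\qquad \tilde f_y(r)=\sum_{u:\,y_u=y}\rho_u(r).$$
For each edge or context $i$, the functions $f_i$ and $\tilde f_i$ have equal integrals, since $C_0(\gamma+\hat\gamma/L)=0$. Both equal $q(i)\phi_L(1+O(1/L))$. Let $T_i$ be the increasing map of $\mathbb R$ that carries the density $f_i$ to $\tilde f_i$.

Taylor's formula and the first equation in (1) give
$$f-\tilde f=-L^{-1}C_1\hat\gamma\,\phi_L'+(C_2\gamma-C_1\dot\gamma)\phi_L''+O(L^{-3}\phi_L).$$
Integrate over $(-\infty,r]$ if $r\le0$, and over $[r,\infty)$ otherwise. That tail has $\phi_L$-mass at most $2L\phi_L(r)$. Consequently,
$$\int_{-\infty}^r(f-\tilde f)=\phi_L(r)\big(L^{-1}\kappa(r/L)+O(L^{-2})\big),\qquad \kappa=-C_1\hat\gamma+(C_2\gamma-C_1\dot\gamma)\frac{\phi'}{\phi}.$$
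The vector function $\kappa$ is bounded and Lipschitz. Its coordinates sum to zero, by $g(\hat\gamma)=0$ and the second equation in (1). Coordinate $i$ of the integral equals $\int_r^{T_i(r)}\tilde f_i$. Hence, uniformly in $r$,
$$T_i(r)=r+\frac{\kappa_i(r/L)}{Lq(i)}+O(L^{-2}).\tag{5}$$

Consider the following experiment.

* Draw $(u,r)$ with density proportional to $\rho_u(r)$, and draw $e$ from $u$.
* Put $b=T_e(r+\iota_u(e))$.
* Draw $w$ with probability $w(e)\rho_w(b-\iota_w(e))/\tilde f_e(b)$.
* Put $r'=T_{e^+}(b-\iota_w(e))$.

The triple $(e,w,b-\iota_w(e))$ has density proportional to $w(e)\rho_w(\cdot)$. Thus $e$ has law $w$ given $(w,r')$, and $(e^+,r')$ has the same law as $(e^-,r)$. By (5),
$$r'-r=\Delta+L^{-1}\tau(e,r/L)+O(L^{-2}),\qquad \tau(e,x)=\frac{\kappa_e(x)}{q(e)}+\frac{\kappa_{e^+}(x)}{q(e^+)},\tag{6}$$
and $\sum_eq(e)\tau(e,x)=0$ for every $x$.

Round both registers down to multiples of $1/n$, and replace values outside $[-3L\ln n,3L\ln n]$ by a symbol $*$. This gives a step with equal state laws and support of size polynomial in $n$. Repeat it $n$ times. With probability $1-O(n^{-2})$ the symbol $*$ never appears, and then (6) still holds at every step.

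Write $x_t=r_t/L$, with $x_t=0$ at $*$. Apply Lemma 3.3 to $\tau(\cdot,x)$ to obtain $\chi(\cdot,x)$, bounded and Lipschitz in $x$. Given the state, the next edge has law $q(e)/q(e^-)+O(1/L)$. The bounded variables
$$\tau(e_t,x_{t-1})+\chi(y_t,x_{t-1})-\chi(y_{t-1},x_{t-1})$$
therefore have conditional means $O(1/L)$. When $*$ does not appear, $|x_t-x_{t-1}|=O(1/L)$, so the partial sums of the $\chi$ terms are $O(n/L)$.

Since $\sqrt n=o(n/L)$, Doob's inequality shows that all partial sums of $\tau(e_t,x_{t-1})$ are $O(n/L)$ with probability tending to 1. Summing (6) then gives
$$\max_t|D_t|=O(L\log n+n/L^2)=O(n^{1/3}\log n).$$
Lemmas 3.2 and 2.2 give the result. ∎

## 4 From Data to Direction

### 4.1 Consequences of Overlap

By Lemma 2.2, it is enough to show that overlaps tend to zero. Suppose instead that, along a subsequence, mixtures $P^+$ and $P^-$ of at most $N$ pure sources have overlap at least a fixed $\delta>0$. Constants in this section may depend on $\delta$.

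Draw data $X$ from the normalized minimum of $P^+$ and $P^-$. Given $X$, draw a forward source $F$ and a backward source $G$ from their posteriors under the two mixtures. Write $\mathbb P$ and $\mathbb E$ for this experiment. It defines both label sequences, and hence the walk (3).

The law of $(F,X)$ is at most $1/\delta$ times its law in the forward experiment, and similarly for $(G,X)$. Bounds on nonnegative expectations in either experiment therefore transfer to $\mathbb P$, up to this factor.

**Lemma 4.1:** *Let $b=\log N+2\log n$. With $\mathbb P$-probability $1-O(1/n)$, we have $D_t\ge-b$ and $D_n-D_t\le b$ for all $t$.*

**Proof:** Fix a pure backward source and $t<n$. Divide the probability it assigns to $(e_{t+1},\dots,e_n)$ by $\prod_{i>t}u_i(e_i)$. Under any forward source, this ratio has conditional expectation at most 1 given the past. By Markov's inequality, some one of the at most $nN$ ratios exceeds $2^b$ with probability at most $1/n$. For the source $G$, the ratio is $2^{D_n-D_t}$. The other assertion is symmetric. ∎

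For an interval $I$ of times, let $\gamma_I$ count the labels used in $I$, and put $D_I=\sum_{t\in I}\Delta_t$. Each edge coordinate of $C_0\gamma_I$ equals
$$\sum_{t\in I}\big(u_t(e)-1_{\{e_t=e\}}\big)-\sum_{t\in I}\big(w_t(e)-1_{\{e_t=e\}}\big).$$
This is a forward martingale sum minus a backward one, both with bounded terms. The same is true of $D_I-g(\gamma_I)$. The context coordinates of $C_0\gamma_I$ telescope. Therefore
$$\mathbb E\|C_0\gamma_I\|+\mathbb E|D_I-g(\gamma_I)|=O(\sqrt{|I|}).\tag{7}$$

**Proof of Theorem 2.4(a) and the first assertion of (b):** Take $I=\{1,\dots,n\}$. If $\Gamma=\emptyset$, compactness gives $\|C_0\gamma_I\|\ge cn$ for some $c>0$, contradicting (7).

Otherwise we use Hoffman's bound [10]: the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. With (7), it puts $\gamma_I/n$ within $O_{\mathbb P}(n^{-1/2})$ of $\Gamma$. Thus $|D_n|\ge g^*n-O_{\mathbb P}(\sqrt n)$. Lemma 4.1 now forces $\log N\ge g^*n-O(\sqrt n)$. ∎

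**Remark 4.2:** If $\log N=o(n)$, the same argument shows that the label frequencies approach $\Gamma_0$ in $\mathbb P$-probability.

### 4.2 The Square-Root Bound

Near the end of the data, Lemma 4.1 nearly forces a forward martingale to stay below a backward one. Both average to zero over many separated scales, so they must nearly coincide on most of those scales. Their variances must then agree.

**Proof of Theorem 2.4(d):** Assume $g\ge0$ on $\Gamma$ and $\log N=o(\sqrt n)$.

For any $\eta=(c,\psi)$, let $M_I^+$ be the sum over $I$ of $\iota_{u_t}(e_t)-c(e_t)$, with each term centered at its mean under $u_t$. Define $M_I^-$ in the same way from $w_t$. These are martingale sums in the forward and backward experiments, respectively. The terms in $\psi$ telescope, so
$$D_I=M_I^+-M_I^-+s^\eta\gamma_I+O(1).\tag{8}$$

Fix an integer $m\ge2$. Put $n_j=\lfloor nm^{-j}\rfloor$ and $I_j=(n-n_j,\,n-n_{j+1}]$ for $0\le j<m$. For a quantity $Z_I$ attached to intervals, write
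$$\langle Z\rangle=\frac1m\sum_{j=0}^{m-1}\frac{Z_{I_j}}{\sqrt{|I_j|}}.$$
Below, $O$-constants do not depend on $m$, and $o(1)$ refers to $n\to\infty$ with $m$ fixed. Orthogonality of martingale increments in each experiment gives $\mathbb E|\langle M^\pm\rangle|=O(m^{-1/2})$.

First use (8) with the centering $\eta^0$ of Lemma 2.6, for which $s^{\eta^0}\ge0$. On the final interval of length $n_{j+1}$, it gives
$$\mathbb E(D_n-D_{n-n_{j+1}})_-=O(\sqrt{n_{j+1}}),$$
where subscripts $\pm$ denote positive and negative parts. Lemma 4.1 gives $\mathbb E(D_n-D_{n-n_j})_+=o(\sqrt n)$. Since $D_{I_j}$ is the difference of these two increments,
$$\mathbb E\langle D_+\rangle=O(m^{-1/2})+o(1).$$
Averaging (8) over the intervals $I_j$ yields
$$\langle s^{\eta^0}\gamma\rangle+\langle D_-\rangle=\langle D_+\rangle-\langle M^+\rangle+\langle M^-\rangle+o(1).$$
Both terms on the left are nonnegative. Therefore
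$$\mathbb E\langle s^{\eta^0}\gamma\rangle+\mathbb E\langle|D|\rangle=O(m^{-1/2})+o(1).\tag{9}$$

From now on, use a centering $\eta$ that gives the variance gap. Since $s^\eta$ vanishes on the active labels, $|s^\eta|\le Cs^{\eta^0}$ coordinatewise. Put $\zeta_j^\pm=M_{I_j}^\pm/\sqrt{|I_j|}$. By (8) and (9),
$$\frac1m\sum_j\mathbb E|\zeta_j^+-\zeta_j^-|=O(m^{-1/2})+o(1).$$
By Azuma's inequality, the fourth moments of the $\zeta_j^\pm$ are uniformly bounded. Write $|a^2-b^2|=|a-b|^{1/2}\cdot|a-b|^{1/2}|a+b|$ and apply Cauchy–Schwarz to obtain
$$\frac1m\sum_j\mathbb E\big|(\zeta_j^+)^2-(\zeta_j^-)^2\big|=O(m^{-1/4})+o(1).\tag{10}$$

In the forward experiment, the variables
$$(\zeta_j^+)^2-\frac1{|I_j|}\sum_{t\in I_j}\mathrm{Var}_{u_t}(\iota_{u_t}-c)$$
are martingale differences in $j$ with bounded second moments. Their average has expected absolute value $O(m^{-1/2})$, and this bound transfers to $\mathbb P$. The same holds backward, with the intervals taken in the opposite order. Combining these bounds with (10) gives
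$$\mathbb E|V_\eta(\bar\gamma)|=O(m^{-1/4})+o(1),\qquad \bar\gamma=\frac1m\sum_j\frac{\gamma_{I_j}}{|I_j|}.\tag{11}$$

On the other hand, (7) and (9) show that $C_0\bar\gamma\to0$ and $g(\bar\gamma)\to0$ in probability. By compactness, the distance from $\bar\gamma$ to $\Gamma_0$ tends to zero in probability. The lower limit of the left side of (11) is thus at least $\min_{\Gamma_0}|V_\eta|>0$. This is a contradiction for large $m$. ∎

## 5 Interpretation for Generalized Markov Chains

Take $\mathcal X=\{0,1\}$ and identify a measure with the probability it gives to the letter 1. Put $a=H(0.4)-H(0.2)\approx0.249$.

**A linear threshold.** Let $K=0$, $\mathcal M^+=\{0.4,0.6\}$ and $\mathcal M^-=\{0.2,0.8\}$. Then $\Gamma\ne\emptyset$ and $g\equiv a$ on $\Gamma$. The threshold is $an+O(\sqrt n)$.

**A bounded threshold.** Let $K=0$, $\mathcal M^+=\{0.2,0.6\}$ and $\mathcal M^-=\{0.4,0.8\}$. The polytope is parametrized by $q(1)\in[0.4,0.6]$, and $g=5a(q(1)-1/2)$ changes sign. Theorem 2.4(c) applies.

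The confusion does not come from rarely used measures. By Remark 4.2, on the common part of the two mixtures the forward source uses its measures with frequencies $1/4$ and $3/4$, and the backward source with frequencies $3/4$ and $1/4$. Both satisfy any linear complexity budget for large $n$. The same data thus support two disjoint models, and no estimator can recover the set reliably under both hypotheses.

**A square-root threshold.** Let $K=1$, with
$$\mathcal M^+(0)=\mathcal M^-(1)=\{0.5\},\qquad \mathcal M^+(1)=\mathcal M^-(0)=\{0.2,0.6\}.$$
The two singleton sets force $q(00)=q(01)=q(11)$, and stationarity forces $q(01)=q(10)$. Hence $\Gamma$ is a single point. At that point $g=0$ and every label is active.

Let $b_0+b_1p$ be the line that agrees with $H(p)$ at $0.2$ and $0.6$. Then $b_1>0$, and $d=1-b_0-b_1/2>0$ by strict concavity. Substitution verifies the centering
$$c(00)=0,\quad c(10)=b_1,\quad c(11)=2b_1,\quad c(01)=b_1+2d,$$
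$$\psi(0)=-b_0,\qquad\psi(1)=b_1-b_0.$$
The contributions of the two-point sets to $V_\eta$ cancel. What remains is
$$V_\eta=\tfrac18(b_1+2d)^2-\tfrac18(b_1-2d)^2=b_1d>0.$$
These two chains agree in edge frequencies and in entropy. They can be told apart with vanishing error at complexity $o(\sqrt n)$. Once the complexity divided by $\sqrt n$ tends to infinity, no test asymptotically improves on guessing.

## 6 Conclusions and Future Work

The linear complexity budget in the estimation of conditional chaotic probabilities depends on knowing the direction in which the source operates. For finite, strictly positive, computable models, linear conditions on frequencies, entropies and variances decide whether that budget survives without this knowledge, falls to $\sqrt n$, or falls polynomially further.

We have not determined the exact order in Theorem 2.4(e). That case includes pairs with a bounded threshold, such as two copies of one i.i.d. source, and we do not know whether it includes a pair that requires a positive power of $n$. Infinite sets of measures also remain to be studied, since our proofs rely on $\Gamma$ being a polytope.

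## References

[1] A. Cohen, N. Merhav and T. Weissman, *Scanning and sequential decision making for multi-dimensional data, Part I: the noiseless case*, IEEE Transactions on Information Theory, 53 (2007).

[2] J. Duda, *Asymmetric numeral systems*, arXiv:0902.0271, 2009.

[3] C. J. Ellison, J. R. Mahoney and J. P. Crutchfield, *Prediction, retrodiction, and the amount of information stored in the present*, Journal of Statistical Physics, 136 (2009).

[4] P. I. Fierens and T. L. Fine, *Towards a chaotic probability model for frequentist probability: the univariate case*, in ISIPTA'03 Proceedings, 2003.

[5] P. I. Fierens, L. C. Rêgo and T. L. Fine, *A frequentist understanding of sets of measures*, Journal of Statistical Planning and Inference, 139 (2009).

[6] B. J. Frey and G. E. Hinton, *Efficient stochastic source coding and an application to a Bayesian network source model*, The Computer Journal, 40 (1997).

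[7] A. J. Goldman and A. W. Tucker, *Theory of linear programming*, in Linear Inequalities and Related Systems, Princeton University Press, 1956.

[8] T. S. Han and S. Verdú, *Approximation theory of output statistics*, IEEE Transactions on Information Theory, 39 (1993).

[9] N. Harvey and Y. Peres, *An invariant of finitary codes with finite expected square root coding length*, Ergodic Theory and Dynamical Systems, 31 (2011).

[10] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, Journal of Research of the National Bureau of Standards, 49 (1952).

[11] W. Parry, *Finitary isomorphisms with finite expected code lengths*, Bulletin of the London Mathematical Society, 11 (1979).

[12] J. Peters, D. Janzing, A. Gretton and B. Schölkopf, *Detecting the direction of causal time series*, in ICML Proceedings, 2009.

[13] L. C. Rêgo, *Conditioning in chaotic probabilities interpreted as a generalized Markov chain*, in ISIPTA'07 Proceedings, 2007.

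[14] L. C. Rêgo and T. L. Fine, *Estimation of chaotic probabilities*, in ISIPTA'05 Proceedings, 2005.

[15] O. Shayevitz and M. Feder, *Optimal feedback communication via posterior matching*, IEEE Transactions on Information Theory, 57 (2011).

[16] D. Škulj, *Reversible imprecise Markov chains*, arXiv:2507.06374, 2025.
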